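# PROGRAMMING WIDE UNTRAINED LSTMS WITH FINITE AUTOMATA VIA THE INITIAL STATE ALONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One way to reuse a recurrent policy is to freeze its weights and learn its initial state. This can be read as selecting one of the sub-automata that training stored in the network. We ask which automata can be selected when there has been no training. Consider an LSTM with a linear readout and PyTorch's default random weights, in exact arithmetic. We prove that if it is wide enough, then with high probability it can run every finite automaton of a given size through the choice of its initial state alone. It reads one observation per step and, on every observation sequence, outputs the automaton's actions two steps late, up to any prescribed finite horizon. The width does not depend on the horizon. If the delay may be polynomial in the size of the automaton, polynomial width suffices. The initial memory grows exponentially with the horizon, and we show that this is unavoidable at fixed width and margin when the gate biases are zero. Default values for four extra real-valued inputs per cell remove both this growth and the limit on the horizon.

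## 1 INTRODUCTION

Neural decomposition treats a trained policy as a library of programs. Dec-Options (Alikhasi & Lelis, 2024) extracts such programs from feedforward networks, and DIDEC (Anonymous, n.d.) extends the approach to LSTMs. DIDEC keeps all weights fixed and learns an initial hidden vector, an unbounded initial memory vector, and default values for some inputs. Its authors interpret the result as a sub-automaton of a finite state machine underlying the LSTM.

What this interpretation says about reuse depends on which sub-automata an LSTM has, and on how many of them are due to training. The natural baseline is an untrained LSTM, and one would expect it to have almost none. Its individual weights are tiny. With zero biases and zero input, its hidden vector tends to zero from every initial state (Section 6).

In this paper, we show that this expectation is wrong. Up to a two-step delay and over any finite horizon, a sufficiently wide untrained LSTM contains all automata of a given size. No weight or bias is changed, nothing is pruned, and the input encoding and the readout are fixed. The reason is that the initial memory can do more than select a starting mode. A cell that starts with a very large memory keeps its sign for a long time, and these signs determine the effective connections among the other cells.

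The proof has two parts. We first show that the signs can wire up any much smaller LSTM whose weights have small Frobenius norm. Such weak weights cannot switch a bit in one step. We then show that they can nevertheless keep pace with any automaton, by generating a clock and processing observations in parallel blocks.

These are existence results for wide networks. We do not claim that gradient descent finds these initial states, or that they exist in the 16-cell LSTMs of DIDEC's experiments. They show that, at large width, the existence of an initial state that produces a behavior is not evidence that the network ever learned that behavior.

## 2 PROBLEM FORMULATION

An LSTM (Hochreiter & Schmidhuber, 1997; Gers et al., 2000) with $n$ cells receives observations $x_t\in\{0,1\}^p$ at times $t\ge1$. Its input, forget, candidate, and output gates have pre-activations $(a^I_t,a^F_t,a^G_t,a^O_t)=Wh_{t-1}+Ux_t+b\in\mathbb R^{4n}$. With $\sigma$ the logistic function, the memory and hidden vectors are

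$$c_t=\sigma(a^F_t)\odot c_{t-1}+\sigma(a^I_t)\odot\tanh(a^G_t),\qquad h_t=\sigma(a^O_t)\odot\tanh(c_t).\tag{1}$$

The logits over the action set $\mathcal A$ are $Vh_t+b^V$. An *initial state* is a pair $h_0\in(-1,1)^n$, $c_0\in\mathbb R^n$. This is exactly the range of DIDEC's parameterization.

In a *random LSTM of gain $g$*, the entries of $W,U,V$ are independent and uniform on $[-g/\sqrt n,g/\sqrt n]$, and the biases are arbitrary fixed numbers in $[-2,2]$. After conditioning on the biases, PyTorch's default initialization is the case $g=1$.

An *automaton* has a state set $Q$, a start state $q_0$, observations $\mathcal O\subseteq\{0,1\}^p$, transitions $q_t=\delta(q_{t-1},x_t)$, and an action map $\lambda:Q\to\mathcal A$. Its *size* is $\max(|Q|,|\mathcal O|,|\mathcal A|,p)$.

**Definition 1 (Running an Automaton).** *An initial state* runs *an automaton for $T$ steps with delay $\Delta$ and margin $\mu>0$ if the following holds for all $x_1,\dots,x_T\in\mathcal O$. At each time $t$ with $\Delta<t\le T$, the logit of $\lambda(q_{t-\Delta})$ exceeds every other logit by at least $\mu$.*

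One initial state must serve all observation sequences, so the definition covers interaction with any environment. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm.

## 3 SUB-AUTOMATA OF UNTRAINED LSTMS

**Theorem 1.** *Fix $g\in(0,3]$. There is $C=C(g)$ such that the following holds for every $k\ge2$ and a random LSTM of gain $g$ with $p,|\mathcal A|\le k$.*

*(a) There are $n_0(k,g)$ and $\mu(k,g)>0$ such that, if $n\ge n_0$, the following has probability at least $1-\exp(-n^{1/C})$. For every automaton of size at most $k$ and every $T$, some initial state runs the automaton for $T$ steps with delay $2$ and margin $\mu$.*

*(b) If $n\ge k^C$, the same conclusion holds with delay at most $k^C$ and margin $k^{-C}$.*

*In both cases one can take $\|c_0\|_\infty\le\exp(6\sqrt n\,(T+1))$.*

The delay is a fixed lag, and the LSTM still performs one transition per step. If the LSTM may take several steps per environment step, the lag can be hidden by following each observation with $\Delta$ copies of a symbol that the automaton ignores.

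## 4 INITIAL MEMORY AS WIRING

### 4.1 MOTIVATING EXAMPLE

Give cell $j$ a huge memory of sign $s_j$. While this memory lasts, the cell outputs almost exactly $s_j\sigma(a^O_j)$, and we call it *frozen*. Suppose an input feature feeds its output gate with weight $B_j$, and the cell feeds some other gate with weight $A_j$. Summed over the frozen cells, the feature affects that gate with coefficient

$$\sum_j s_jA_j\,\sigma'(a^O_j)\,B_j .$$

For random signs, this is of order $1/\sqrt n$. For $s_j=\operatorname{sign}(A_jB_j)$, it is of order one. The signs have created a connection that carries the signal with one extra step of delay.

### 4.2 WIRING A SMALL NETWORK

**Definition 2 (Core).** *A* core *with $K$ cells consists of a bias $\beta\in\mathbb R^{4K+|\mathcal A|}$, a weight matrix $J$, and initial values $c_0\in\mathbb R^K$, $y_0\in(-1,1)^K$, and $\xi_0=(x_0,y_{-1})\in[-1,1]^{p+K}$. Let $\xi_t=(x_t,y_{t-1})$. In a* run with noise $\nu$,

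$$v_t=\beta+J\xi_t+e_t\qquad(t\ge0),$$

*where the $e_t$ are arbitrary with $\|e_t\|_\infty\le\nu$. The last $|\mathcal A|$ entries of $v_t$ are the logits at time $t$. The first $4K$ are the pre-activations at time $t+1$, from which the memories $c_{t+1}$ and outputs $y_{t+1}$ are computed as in Equation 1.*

Thus a cell at time $t$ sees $x_{t-1}$ and $y_{t-2}$, and the logits at time $t$ see $x_t$ and $y_{t-1}$.

**Lemma 1 (Wiring).** *Fix $g\in(0,3]$. There are $\eta=\eta(g)\in(0,1)$ and $C_0$ such that the following holds for large $n$, with $\ell=\lfloor n^{1/C_0}\rfloor$. Fix a core with $K,p,|\mathcal A|,\|\beta\|_\infty\le\ell$ and $\|J\|_F\le\eta$. With probability at least $1-e^{-\ell}$, there are $h_0\in(-1,1)^n$ and signs $(s_j)_{j>K}$ with this property.*

*Start the first $K$ cells with the core's memories. On every observation sequence, as long as $s_jc_{t,j}\ge n$ for all $j>K$, the first $K$ cells and the logits form a run of the core with noise $1/\ell$. This holds whatever the input, forget, and candidate gates of the cells $j>K$ do.*

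Appendix A gives the proof. It is essential that $\eta$ does not depend on $K$.

## 5 AUTOMATA WITH SMALL WEIGHTS

**Lemma 2.** *Fix $\eta\in(0,1)$ and an automaton of size at most $k$, where $k\ge2$. There is a core with $\|J\|_F\le\eta$ and $\|c_0\|_\infty\le4$, and there are $\nu,\mu>0$, such that every run with noise $\nu$ runs the automaton forever with delay $2$ and margin $\mu$.*

*There is also such a core, with a larger delay $\Delta$, for which $\Delta$, $K$, $\|\beta\|_\infty$, $1/\nu$, and $1/\mu$ are all at most $k^{C(\eta)}$.*

The proof occupies Sections 5.1 to 5.3. For a fixed automaton, a block of $H$ observations can be processed by a circuit with $O(H\log H)$ wires and depth $O(\log H)$. The Frobenius budget allows a weight of $H^{-2/3}$ on every wire. Each gate then needs $O(H^{2/3})$ steps to settle, so the circuit finishes before the next block is complete.

### 5.1 SCHEDULES

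The following lemma, proved in Appendix B, lets us use gate biases that vary periodically in time.

**Lemma 3 (Schedules).** *Fix $\eta\in(0,1)$. There are $H_0$ and $C$ such that the following holds. Let $H\ge H_0$, $\gamma\in(0,1)$, and $\Lambda\ge1$. Let $\beta_t\in[-\Lambda,\Lambda]^{4K}$ have period $2H$, and put $Z=KH\Lambda/\gamma$. A core with $K$ cells can be extended by at most $Z^C$ cells and given constant gate biases so that:*

- *the new weights have Frobenius norm at most $\eta/2$, the gate biases are at most $Z^C$ in absolute value, and the new initial memories lie in $[-1,1]$;*
- *in every run with noise $Z^{-C}$ and at every time $t\ge1$, the bias, the noise, and the new cells together contribute $\beta_t$ to the original gates, up to an error of $\gamma$ per entry.*

We take $\gamma\le H^{-5}$ and $\Lambda=\log(1/\gamma)+2$. Scheduling the bias $\pm\Lambda$ makes a sigmoid gate *open* or *closed*, that is, within $\gamma$ of $1$ or $0$. At each step a cell can therefore:

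- **write**, with the input gate open and the forget gate closed;
- **add**, with both gates open;
- **hold**, with the input gate closed and the forget gate open.

Output gates are open unless we say otherwise. Every cell below writes at least once per period, so its memory stays below $3H$ in absolute value. The error caused by imperfect gates and biases since its last write is therefore $O(H^2\gamma)=O(H^{-3})$.

### 5.2 PROCESSING BLOCKS OF OBSERVATIONS

**The circuit.** Encode $x_t$ by the bits $(1,x_t)$, and let the all-zero code leave the state unchanged. Add a state $q_*$ that moves to $q_0$ on any observation. Negative times have the all-zero code and state $q_*$, and $x_0$ is any element of $\mathcal O$. Block $r$ consists of the times $(r-1)H+1,\dots,rH$.

There is a circuit of two-input NAND gates that takes $q_{(r-1)H}$ and the codes of block $r$, and returns one-hot encodings of $q_{rH}$ and of $\lambda(q_u)$ for each $u$ in the block. It converts each code to a transition table and forms all prefix compositions in $\lceil\log_2H\rceil$ doubling rounds (Ladner & Fischer, 1980; Hillis & Steele, 1986). Its size is $k^{O(1)}H\log H$ and its depth is $k^{O(1)}\log H$.

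Let $H$ be a cube, and set $\varepsilon=H^{-2/3}$ and $\tau=10/\varepsilon$. A cell *carries a bit with strength $a$* if its output is at least $a$ when the bit is true and at most $-a$ when it is false. We use two banks of cells, one for even blocks and one for odd blocks.

**Buffers.** Each bank has one cell for each code bit of its block. The cell for a bit $x$ of time $u$ has $a^G=\varepsilon(2x-1)$. It writes at time $u+1$ and otherwise holds. It carries the bit with strength $\varepsilon/2$ during $[u+1,u+2H]$. In particular, all codes of block $r$ are available during $[rH+1,(r+1)H+1]$.

**Logic cells.** A logic cell has a window of $\tau$ steps in each period. It writes at the first step, adds during the rest of the window, and holds outside it. Suppose that, throughout the window, $a^G/\varepsilon$ has a fixed sign and magnitude at least $a$, where $\varepsilon/2\le a\le1$. The memory then ends with that sign and with magnitude at least

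$$\tau\tanh(\varepsilon a)-O(H^{-3})\ge4a.$$

The resulting strength is $\tanh(4a)\ge\min(2a,0.9)$.

A cell with $a^G=\varepsilon y$ therefore copies the bit carried by $y$ and doubles its strength, up to $0.9$. We place a chain of $\lceil\log_2(2/\varepsilon)\rceil$ such cells after each buffer. A cell with $a^G=\varepsilon(1-y_1-y_2)$ computes NAND. Its inputs of strength $0.9$ give $a=0.8$, so its output also has strength $0.9$. Each bank contains the circuit built from these cells and reads its incoming state from the other bank.

**Timing.** For block $r$, a logic cell at depth $j\ge1$, counting the copying chains, has the window

$$[\,rH+(j-1)(\tau+2)+3,\ \ rH+j(\tau+2)\,].$$

Choose $H=k^{C(\eta)}\ge H_0$ large enough that the depth times $\tau+2$, which is $k^{O(1)}H^{2/3}\log H$, is at most $H$. Then:

> $(*)$ The outputs of the circuit for block $r$ are correct, with strength $0.9$, during $[(r+1)H,(r+2)H+2]$.

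To prove this, initialize the buffers to false and the state outputs of block $-1$ to $q_*$, using memories $-\varepsilon$ and $\pm4$. These state outputs satisfy $(*)$. For $r\ge0$, use induction on $r$ and then on depth. A logic cell of block $r$ reads outputs from two steps earlier. Those times lie in $[rH+1,(r+1)H]$ and come after all windows of smaller depth. Its inputs are therefore correct throughout its window. Its next window begins no earlier than $(r+2)H+3$, which gives $(*)$.

**Budget.** There are $k^{O(1)}H\log H$ nonzero weights, each at most $2\varepsilon$ in absolute value. This count includes the emitters introduced next. Their squared Frobenius norm is $k^{O(1)}H^{-1/3}\log H$, which is at most $(\eta/4)^2$ when $C(\eta)$ is large enough.

### 5.3 PRODUCING THE ACTIONS

**Polynomial delay.** Attach an *emitter* cell to each action output $y$ of each bank. The emitter always writes, with $a^G=\varepsilon y$, and feeds the logit of its action with weight $\varepsilon$. If $y$ concerns time $u$, the emitter's output gate opens only at times congruent to $u+2H+1$ modulo $2H$.

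At time $u+2H+1$, the emitter reads the value of $y$ at time $u+2H-1$, which is correct by $(*)$. At time $u+2H+2$, the logit of $\lambda(q_u)$ is therefore at least $0.8\varepsilon^2-O(H\gamma)$, and the others are at most $-0.8\varepsilon^2+O(H\gamma)$. The delay is $2H+2$ and the margin is at least $\varepsilon^2$. Lemma 3 with $\gamma=H^{-5}$ proves the second part of Lemma 2.

**Delay two.** Let $t\ge3$, and choose $r\ge-1$ with $(r+1)H\le t-3<(r+2)H$. At time $t-3$, one bank carries $q_{rH}$ by $(*)$, and the buffers carry the codes of all times from $rH+1$ to $t-4$. Hence $q_{t-2}$ is determined by $x_{t-2}$, $x_{t-3}$, and the signs of these entries of $y_{t-3}$. The rule depends only on the phase $t\bmod 2H$.

These entries have magnitude in $[\varepsilon/2,1]$. For each phase and each action, the indicator that $\lambda(q_{t-2})$ is that action is thus a continuous function on a compact set. Approximate it within $1/10$ by a polynomial in $x_{t-3}$ and the relevant entries of $\xi_{t-2}=(x_{t-2},y_{t-3})$.

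We realize these polynomials by the finite-difference argument described by Pinkus (1999). If $F$ is analytic on $\mathbb R$ and not a polynomial, then for each multi-index $\alpha$,

$$\partial_w^\alpha F(b+w\cdot\xi)\big|_{w=0}=F^{(|\alpha|)}(b)\,\xi^\alpha,$$

and the coefficient is nonzero for some $b\in[-1,1]$. Each monomial is therefore a uniform limit of linear combinations of a *fixed number* of functions $F(b+w\cdot\xi)$ with $w\to0$. Apply this to $F=\sigma$ and $F=\tanh\circ\tanh$. Our polynomials are then within $1/10$ of linear combinations of products

$$\sigma(b+w\cdot\xi_{t-2})\,\tanh\big(\tanh(b'+w'\cdot x_{t-3})\big),$$

where the total $\ell_1$ norm of all the vectors $w,w'$ is at most $\eta/8$.

One new cell computes each product. It writes $\tanh(b'+w'\cdot x_{t-3})$ at time $t-2$. At time $t-1$ it holds, with $a^O=b+w\cdot\xi_{t-2}$. At all other phases it writes with its output gate closed.

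Connect these cells to the logits with the coefficients of the linear combinations, multiplied by a factor $\mu'>0$ small enough that these weights have norm at most $\eta/8$. Then choose $\gamma$ so small that imperfect gates and noise change the logits by at most $\mu'/10$, and apply Lemma 3. At time $t$, the logit of $\lambda(q_{t-2})$ is at least $0.7\mu'$ and the others are at most $0.3\mu'$. The total norm of the weights is at most $\eta$. This proves Lemma 2. □

### 5.4 PROOF OF THEOREM 1

Take $\eta$ from Lemma 1 and, for each automaton, a core from Lemma 2. There are at most $\exp(k^{O(1)})$ automata of size at most $k$. Suppose $\ell$ exceeds $k$, twice the logarithm of their number, and $K$, $\|\beta\|_\infty$, and $1/\nu$ for all these cores. This holds for $n\ge n_0(k,g)$ in case (a), and for $n\ge k^C$ in case (b). By a union bound, Lemma 1 applies to all the cores at once with probability at least $1-e^{-\ell/2}$.

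It remains to keep the cells $j>K$ frozen. For large $n$, all pre-activations are at most $4\sqrt n$ in absolute value, so all forget gates are at least $e^{-5\sqrt n}$. Set $c_{0,j}=s_je^{6\sqrt n(T+1)}$. Whenever $s_jc_{t-1,j}>0$, we have $s_jc_{t,j}\ge e^{-5\sqrt n}s_jc_{t-1,j}-1$. By induction,

$$s_jc_{t,j}\ge e^{6\sqrt n(T+1-t)}\ge n\qquad\text{for }t\le T.\qquad□$$

## 6 UNBOUNDED MEMORY AND DEFAULT PARAMETERS

The exponential growth of the memory cannot be avoided, even for an automaton that only alternates between two actions.

**Theorem 2.** *Consider any LSTM with $b=0$ and $\|W\|\le1.9$. If $\|c_0\|_\infty\le R$ and $x_t=0$ for all $t$, then*

$$\sum_{t\ge1}\|h_t\|^2\le 21\,n\log(1+R^2/4)+10\,n .$$

*Suppose also that the rows of $V$ have norm at most $1$. If the initial state runs an automaton that alternates between two actions on the zero observation, for $T$ steps with delay $\Delta$ and margin $\mu$, then*

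$$\log(1+R^2/4)\ \ge\ \frac{\mu^2(T-\Delta-1)}{84\,n}-\frac12 .$$

*A random LSTM of gain $g\le1$ satisfies both norm conditions with probability $1-e^{-\Omega(n)}$.*

*Proof.* We use $2\sigma(a)\le1+|a|/2$ and $\tanh^2(u)\,(u^{-2}+1/2)\le1$. The latter follows from $\sinh^{-2}u\ge u^{-2}-1/3$. By Cauchy–Schwarz,

$$(1+|a^I|/2)\,|\tanh a^G|\le\sqrt{(a^I)^2+(a^G)^2}.$$

Consider one cell whose memory moves from $c$ to $c'$. Put $\phi(c)=1+c^2/4$ and $\rho^2=(a^I)^2+(a^F)^2+(a^G)^2$. A second use of Cauchy–Schwarz gives $2|c'|\le|c|+\rho\sqrt{\phi(c)}$, and so $2c'^2\le c^2+\rho^2\phi(c)$. Therefore

$$8\log\frac{\phi(c')}{\phi(c)}\le\frac{2(c'^2-c^2)}{\phi(c)}\le\rho^2-\frac{c^2}{\phi(c)}.\tag{2}$$

For the output $h=\sigma(a^O)\tanh c$, Cauchy–Schwarz gives

$$4h^2\le\Big(\frac{c^2}{\phi(c)}+(a^O)^2\Big)\tanh^2(c)\Big(\frac{\phi(c)}{c^2}+\frac14\Big)\le\frac{c^2}{\phi(c)}+(a^O)^2.\tag{3}$$

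Sum Equation 2 over all cells and the times $1,\dots,N+1$, and Equation 3 over all cells and the times $1,\dots,N$. This yields

$$4\sum_{t=1}^N\|h_t\|^2\le8n\log\phi(R)+1.9^2\sum_{t=0}^N\|h_t\|^2.$$

Since $\|h_0\|^2\le n$, the first claim follows.

Each change of action moves a difference of two logits by at least $2\mu$. It therefore forces $\|h_t-h_{t+1}\|\ge\mu$, and so $\|h_t\|^2+\|h_{t+1}\|^2\ge\mu^2/2$. There are $T-\Delta-1$ changes, which gives the second claim. Finally, $\|W\|$ concentrates at $\sqrt3\,g<1.9$ by the two facts stated in Appendix A, and the rows of $V$ have norm at most $g$. □

Default input parameters, the other ingredient of DIDEC, lift this limit.

**Theorem 3.** *Give the random LSTM $4n$ further real-valued input features, with weights drawn in the same way. Then both parts of Theorem 1 hold for $T=\infty$ with $\|c_0\|_\infty\le n$, provided these features are fixed to suitable real default values that depend on the automaton.*

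*Proof.* The new $4n\times4n$ weight matrix is almost surely invertible, so default values can add any vector to $b$. For each $j>K$, add $8\sqrt n$ to the input and forget gates and $8s_j\sqrt n$ to the candidate gate. Leave all other gates unchanged, and set $c_{0,j}=s_jn$. If $s_jc_{t-1,j}\ge n$, then

$$s_jc_{t,j}\ge(1-e^{-4\sqrt n})\,n+\tfrac12\ge n.$$

The cells stay frozen forever, and Lemmas 1 and 2 apply as in Section 5.4. □

## 7 RELATED WORK

**Automata in Recurrent Networks** Networks with designed weights can implement automata (Minsky, 1967; Omlin & Giles, 1996), and Merrill (2019) studies the automata and counters of saturated LSTMs. The idea that the state of a fixed network can play the role of weights goes back at least to Cotter & Conwell (1990). Petrov et al. (2024) construct recurrent models, including LSTMs, that are programmed by a prompt. These works choose the weights, whereas ours are random.

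**Random Networks** Random networks become universal if one may prune weights (Malach et al., 2020; Pensia et al., 2020), prune structured groups of weights (da Cunha et al., 2023), or tune normalization layers (Giannou et al., 2023). The last work realizes a target matrix by placing a tunable diagonal between two random matrices. Lemma 1 uses that idea with a diagonal of signs inside a recurrent loop. Williams et al. (2025) approximate finite-time trajectories by learning the biases of a random recurrent network, and Theorem 3 also acts through the biases. Theorem 1 changes no parameter of the network.

**Reservoirs and Untrained Sequence Models** Maass et al. (2007) show that fading-memory systems can simulate finite state machines once suitable feedback and readouts are added. Zhong & Andreas (2024) train only the embeddings and unembeddings of random transformers. Lewandowski et al. (2026) find encodings under which untrained language models are computationally universal, and verify this for sampled networks. We know of no earlier proof that the initial state alone suffices to run arbitrary automata in a randomly initialized LSTM.

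**Stability** Miller & Hardt (2019) give weight conditions under which an LSTM is contractive and so has short memory. Theorem 2 instead uses a storage function in the sense of Willems (1972), which covers the default initialization and arbitrarily large memories.

## 8 CONCLUSIONS

A wide untrained LSTM with a linear readout contains every automaton of a given size as a sub-automaton, with a two-step delay and over any finite horizon. For large widths, the search over initial states used in recurrent decomposition can therefore create behaviors as well as recover them. This suggests comparing extracted options against those obtained from an untrained network, and reporting the size of the learned memory. We have not optimized the exponents, which are large. We leave open whether the delay can be removed, whether polynomial width suffices at constant delay, and whether the result extends to trained weights.

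## REFERENCES

M. Alikhasi and L. Lelis. Unveiling options with neural network decomposition. *ICLR*, 2024.

Anonymous. Option discovery via differentiable neural decomposition. Manuscript under review, n.d.

N. Cotter and P. Conwell. Fixed-weight networks can learn. *IJCNN*, 1990.

A. da Cunha, F. d'Amore, and E. Natale. Polynomially over-parameterized convolutional neural networks contain structured strong winning lottery tickets. *NeurIPS*, 2023.

F. Gers, J. Schmidhuber, and F. Cummins. Learning to forget: Continual prediction with LSTM. *Neural Computation*, 2000.

A. Giannou, S. Rajput, and D. Papailiopoulos. The expressive power of tuning only the normalization layers. *COLT*, 2023.

W. D. Hillis and G. Steele. Data parallel algorithms. *Communications of the ACM*, 1986.

S. Hochreiter and J. Schmidhuber. Long short-term memory. *Neural Computation*, 1997.

R. Ladner and M. Fischer. Parallel prefix computation. *Journal of the ACM*, 1980.

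M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

A. Lewandowski, M. C. Machado, and D. Schuurmans. Universal computation is intrinsic to language model decoding. arXiv:2601.08061, 2026.

W. Maass, P. Joshi, and E. Sontag. Computational aspects of feedback in neural circuits. *PLoS Computational Biology*, 2007.

E. Malach, G. Yehudai, S. Shalev-Shwartz, and O. Shamir. Proving the lottery ticket hypothesis: Pruning is all you need. *ICML*, 2020.

W. Merrill. Sequential neural networks as automata. arXiv:1906.01615, 2019.

J. Miller and M. Hardt. Stable recurrent models. *ICLR*, 2019.

M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

C. Omlin and C. L. Giles. Constructing deterministic finite-state automata in recurrent neural networks. *Journal of the ACM*, 1996.

A. Pensia, S. Rajput, A. Nagle, H. Vishwakarma, and D. Papailiopoulos. Optimal lottery tickets via subset sum: Logarithmic over-parameterization is sufficient. *NeurIPS*, 2020.

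A. Petrov, T. Lamb, A. Paren, P. Torr, and A. Bibi. Universal in-context approximation by prompting fully recurrent models. *NeurIPS*, 2024.

A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 1999.

J. C. Willems. Dissipative dynamical systems, part I. *Archive for Rational Mechanics and Analysis*, 1972.

E. Williams et al. Expressivity of neural networks with random weights and learned biases. *ICLR*, 2025.

Y. Q. Yin, Z. D. Bai, and P. R. Krishnaiah. On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. *Probability Theory and Related Fields*, 1988.

Z. Zhong and J. Andreas. Algorithmic capabilities of random transformers. *NeurIPS*, 2024.

## A PROOF OF THE WIRING LEMMA

Besides Hoeffding's inequality, we use two facts about independent variables that are uniform on $[-u,u]$.

1. A 1-Lipschitz function of them deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2u^2)}$. This follows from Gaussian concentration (Ledoux, 2001), since each variable is a $u$-Lipschitz function of a standard Gaussian.
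2. An $n_1\times n_2$ matrix of them has norm $(1+o(1))\,u(\sqrt{n_1}+\sqrt{n_2})/\sqrt3$ in probability when $n_1,n_2$ grow proportionally (Yin et al., 1988).

Call an event *likely* if it fails with probability at most $n^{O(1)}e^{-\Omega(\ell^2)}$. Exponents of the form $\ell^{O(1)}$ below do not depend on $C_0$. We can therefore choose $C_0$ so that every error $\ell^{O(1)}/\sqrt n$ is $O(\ell^{-10})$.

**Step 1: Dividing the cells.** The core has $M=4K+|\mathcal A|\le5\ell$ rows, one for each gate and logit. Assign $\ell^4$ *bias cells* to each row. The other cells outside the core, at least $n/2$ of them, are *wire cells*.

Let $\bar\xi_t\in[-1,1]^m$ consist of $\xi_t$ and the outputs of the bias cells at time $t-1$, so that $m\le7\ell^5$. Extend $J$ to $\bar J$ by connecting each bias cell to its row with weight $\omega=\eta/\sqrt{M\ell^4}$. Then $\|\bar J\|_F\le\sqrt2\,\eta$.

We use four disjoint blocks of random weights:

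- $A$, from the wire cells to the $M$ rows;
- $A'$, from the wire cells to the output gates of the bias cells;
- $B$, from $\bar\xi$ to the output gates of the wire cells;
- $X$, from the wire cells to their own output gates.

Below, $b$ denotes the biases of the wire cells' output gates.

**Step 2: The resting point.** Let $Y$ have the law of $X$. It is likely that $\|Y\|\le3.6$, because $2g/\sqrt3<3.5$. The map $o\mapsto\sigma(Yo+b)$ is then a $0.9$-contraction. Let $o^*$ be its fixed point, and put

$$z=Yo^*+b,\qquad D=\operatorname{diag}\sigma'(z),\qquad R_l=D(YD)^l,\qquad d=\operatorname{tr}(D)/n.$$

Since $\|z\|\le6\sqrt n$, at least $n/4$ entries of $z$ lie in $[-12,12]$. Hence $d\ge\sigma'(12)/4$.

For two matrices $Y,Y'$ of norm at most $3.6$, we have $\|z-z'\|\le10\sqrt n\,\|Y-Y'\|_F$. As $|\sigma''|\le1/10$, the function $d$ is 1-Lipschitz on this set. Extend it to a 1-Lipschitz function of all matrices, and let $d_0$ be its mean. It is likely that $|d-d_0|\le\ell/\sqrt n$, so $d_0\ge\sigma'(12)/5$ for large $n$. Set

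$$\eta=g^2\sigma'(12)/100,\qquad\Gamma=\bar J/(g^2d_0).$$

The matrix $\Gamma$ is deterministic, and $\|\Gamma\|_F<1/9$.

**Step 3: Choosing the signs of the wire cells.** Let $u\in[-1,1]^M$ and $v\in[-1,1]^m$ be independent and uniform. The set

$$\{\mathbb E[\psi(u,v)\,uv^\top]:\ |\psi|\le1\}$$

is convex. Its support function at a matrix $P$ is $\mathbb E|G|$, where $G=u^\top Pv$. We have $\mathbb EG^2=\|P\|_F^2/9$. A linear form in uniform variables has fourth moment at most three times its squared variance. Applying this in $u$, and then in $v$ with Cauchy–Schwarz, gives $\mathbb EG^4\le9(\mathbb EG^2)^2$. By Hölder's inequality, $\mathbb E|G|\ge\|P\|_F/9$.

The set therefore contains the open ball of radius $1/9$, so some $\psi$ gives $\Gamma$. By antisymmetrizing, we may take $\psi$ odd in $u$ and odd in $v$.

Let $u_j$ and $v_j$ be column $j$ of $A$ and row $j$ of $B$, multiplied by $\sqrt n/g$. Given the weights, draw independent signs with $\Pr(s_j=1)=(1+\psi(u_j,v_j))/2$. Put $S=\operatorname{diag}(s)$ and

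$$\tilde A=AS,\qquad\tilde A'=A'S,\qquad Y=XS.$$

The pairs $(s_ju_j,v_j)$ are independent over $j$. Both components are centered, and $\mathbb E[s_ju_jv_j^\top]=\Gamma$. The blocks $X$ and $A'$ have symmetric entries and played no part in the choice of $s$. Thus $Y$ and $\tilde A'$ have the laws of $X$ and $A'$, and $Y$, $\tilde A'$, and $(\tilde A,B)$ are mutually independent. We apply Step 2 to this $Y$.

**Step 4: Estimates.** Let $L=O(\log\ell)$ satisfy $0.9^L\le\ell^{-20}$. The following are likely for all $0\le l\le L$.

(i) $\|\tilde Ao^*\|_\infty\le\ell$.

(ii) All entries of $(YD)^lB$ and $\tilde A'R_lB$ are $O(\ell/\sqrt n)$.

(iii) All entries of $\tilde AR_lB-(g^2/n)\operatorname{tr}(R_l)\,\Gamma$ are $O(\ell/\sqrt n)$.

(iv) $|\operatorname{tr}R_l|\le13^l\ell\sqrt n$ if $l\ge1$.

Claims (i) and (ii) follow from Hoeffding's inequality and the independence in Step 3.

For (iii), condition on $Y$. An entry of $\tilde AR_lB$ has the form $(g^2/n)\sum_{i,j}(R_l)_{ij}\alpha_i\alpha'_j$, where the pairs $(\alpha_j,\alpha_j')$ are independent, centered, and lie in $[-1,1]^2$. Hoeffding's inequality handles the diagonal terms, whose mean is the stated one. The off-diagonal sum is

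$$E=4\,\mathbb E_I\sum_{i\in I,\,j\notin I}(R_l)_{ij}\alpha_i\alpha'_j,$$

with $I$ a uniformly random subset. Apply Jensen's inequality, and then Hoeffding's lemma conditionally on $(\alpha'_j)_{j\notin I}$. Since $\|R_l\|\le1$, we get $\mathbb Ee^{\theta E}\le e^{8\theta^2n}$ for all real $\theta$. So $|E|\le\ell\sqrt n$ is likely.

For (iv), let $m_l$ be the largest absolute entry of $Y(DY)^l$. Fix a row $i$, let $Y'$ be $Y$ with that row set to zero, and define $o'$ and $D'$ from $Y'$ as in Step 2. Then $\|o^*-o'\|\le1+0.9\|o^*-o'\|$, so $\|o^*-o'\|\le10$.

Let $D''$ be $D'$ with entry $i$ set to zero. Then $\|D-D''\|_F\le3.6+1/4\le4$. The matrix $D''Y=D'Y'$ has norm below one and is independent of the row $Y_i$. By Hoeffding's inequality, it is likely that all entries of $Y_i(D''Y)^l$ are at most $\ell/\sqrt n$ in absolute value. Moreover,

$$(DY)^l-(D''Y)^l=\sum_{r<l}(D''Y)^{l-1-r}\,(D-D'')\,Y(DY)^r,$$

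and each column of the right side has norm at most $4\sum_{r<l}m_r$. Since $\|Y_i\|\le3$, we obtain

$$m_l\le\ell/\sqrt n+12\sum_{r<l}m_r.$$

Hence $m_l\le13^l\ell/\sqrt n$. Claim (iv) follows from $|\operatorname{tr}R_l|\le n\,m_{l-1}$.

Together with Step 2, claims (iii) and (iv) show that $\tilde AR_0B=\bar J$ and $\tilde AR_lB=0$ for $1\le l\le L$, up to errors of $\ell^{O(1)}/\sqrt n$ per entry.

**Step 5: Linearization at all times.** Let $o_t$ be the vector of output gates of the wire cells. While these cells are frozen, their outputs equal $So_t$ up to $e^{-n}$ per entry. Thus

$$o_t=\sigma(Yo_{t-1}+b+B\bar\xi_t+e'_t),\qquad\|e'_t\|=O(\sqrt n\,e^{-n}).$$

Initialize their hidden values to $S\sigma(z+B\bar\xi_0)$. The recursion then also holds at $t=0$, with $o_{-1}=o^*$. Set $\bar\xi_t=0$ for $t<0$, and define

$$\zeta_t=\sum_{l=0}^L(YD)^lB\,\bar\xi_{t-l},\qquad\hat o_t=o^*+D\zeta_t=o^*+\sum_{l=0}^LR_lB\,\bar\xi_{t-l}.$$

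These satisfy

$$Y\hat o_{t-1}+b+B\bar\xi_t=z+\zeta_t+(YD)^{L+1}B\,\bar\xi_{t-L-1}.$$

By (ii), $\|\zeta_t\|_\infty\le\ell^{O(1)}/\sqrt n$. Taylor's theorem then gives $\|\sigma(z+\zeta_t)-\hat o_t\|\le\sqrt n\,\|\zeta_t\|_\infty^2=O(\ell^{-10})$. Also $\|B\bar\xi_t\|\le gm$. Therefore

$$\|o_t-\hat o_t\|\le0.9\,\|o_{t-1}-\hat o_{t-1}\|+0.9^Lgm+O(\ell^{-10}),$$

and $\|o_t-\hat o_t\|=O(\ell^{-10})$ uniformly in $t$. The rows of $\tilde A$ and $\tilde A'$ have norm at most $g$. By Step 4, entry by entry,

$$\tilde Ao_t=\tilde Ao^*+\bar J\bar\xi_t+O(\ell^{-10}),\qquad\tilde A'o_t=\tilde A'o^*+O(\ell^{-10}).\tag{4}$$

This holds for every sequence $\bar\xi_t\in[-1,1]^m$, so we may choose the signs of the bias cells afterwards. The direct weights from observations, core cells, and bias cells add at most $gm/\sqrt n$ to any of these gates or logits.

**Step 6: Setting the biases.** By Equation 4, the output gate of bias cell $j$ stays within $O(\ell^{-10})$ of the constant $\pi_j=\sigma((\tilde A'o^*)_j+b'_j)$, where $b_j'$ is its own bias. Given $Y$, the $\pi_j$ are independent. By Chebyshev's inequality, each is at least $\sigma(-5)$ with probability at least $2/3$. It is therefore likely that, for each row, $\omega\sum_j\pi_j=\Omega(\ell^{3/2})$, where the sum runs over the bias cells of that row.

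Flipping their signs one at a time moves $\omega\sum_js_j\pi_j$ from this value to its negative in steps of at most $2\omega$. The row needs the correction $\beta_i-b_i''-(\tilde Ao^*)_i$, where $b''_i$ is its bias in the LSTM. By (i), this is at most $2\ell+2$ in absolute value. Some choice of signs thus supplies it within $\omega\le\ell^{-2}$.

Use the values $s_j\pi_j$ for the bias cells in $h_0$ and in $\bar\xi_0$, and use $y_0$ for the core cells in $h_0$. By Equation 4, the core's gates at time $t+1$ and the logits at time $t$ equal $\beta+J\xi_t$ up to $\ell^{-2}+O(\ell^{-6})\le1/\ell$.

For large $n$, all the likely events hold together with probability at least $1-e^{-\ell}$ over the weights and the signs. With at least this probability over the weights, suitable signs therefore exist. □

## B PROOF OF THE SCHEDULE LEMMA

We build a relay oscillator, a classical device in control theory, from three populations of cells.

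**Populations.** A population is a set of identically wired cells. A connection of weight $w$ from a population of $M_1$ cells feeds $w$ times their average output to a gate. If the receiving population has $M_2$ cells, this *costs* $w^2M_2/M_1$ in squared Frobenius norm. A bound on the error of each cell also bounds the error of the average.

**The ideal orbit.** Define sequences $w,r,\rho$ that change sign under a shift by $H$, and that satisfy, for $0\le t<H$,

$$w_t=1,\qquad r_{t+2}=t+1-\frac H2,\qquad\rho_{t+3}=-\frac H4-\frac{t(H-1-t)}2 .$$

Direct substitution gives $r_t=r_{t-1}+w_{t-2}$ and $\rho_t=\rho_{t-1}+r_{t-2}$ for all $t$. Since $r$ moves by one per step, $|\rho_{t+3}-\rho_{t-2}-5r_{t-2}|\le7$. Hence

$$-w_t\,(\rho_{t-2}+5r_{t-2})\ge H/4-7.\tag{5}$$

To keep noise from accumulating, we add a leak $\chi=H^{-5}$. If a sequence $f$ changes sign under a shift by $H$, the equation $v_t=(1-\chi)v_{t-1}+f_t$ has exactly one solution with the same symmetry:

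$$v_t=\frac{\sum_{j=0}^{H-1}(1-\chi)^jf_{t-j}}{1+(1-\chi)^H},\qquad\|v\|_\infty\le H\|f\|_\infty .$$

Let $\tilde r$ be the solution for $f_t=w_{t-2}$, and $\tilde\rho$ the solution for $f_t=\tilde r_{t-2}$. Applying the bound to the differences gives $\|\tilde r-r\|_\infty\le H^{-3}$ and $\|\tilde\rho-\rho\|_\infty\le2H^{-2}$.

**The oscillator.** Put $\alpha=H^{-10}$, $\theta=\tanh1$, and $N=\lceil H^{-1/3}\alpha^{-2}\rceil$. We use three populations with open input and output gates. Here $\bar y^i$ is the average output of population $i$ two steps earlier, and $M$ is chosen below.

| Population | Size | Forget gate | Candidate pre-activation |
|---|---|---|---|
| 0 | $M$ | closed | $-H^{-1/2}(\bar y^2/\alpha^2+5\bar y^1/\alpha)$ |
| 1 | $MN$ | $1-\chi$ | $\alpha\bar y^0/\theta$ |
| 2 | $MN^2$ | $1-\chi$ | $\alpha\bar y^1$ |

The total cost is

$$\frac1{H\alpha^4N^2}+\frac{25}{H\alpha^2N}+\frac{\alpha^2N}{\theta^2}+\alpha^2N=O(H^{-1/3}).$$

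This is at most $\eta^2/12$ for $H\ge H_0$, whatever the value of $M$.

We claim that, at all times, every cell of the respective population satisfies

$$|y^0_t/\theta-w_t|\le H^{-12},\qquad|c^1_t/\alpha-\tilde r_t|\le H^{-6},\qquad|c^2_t/\alpha^2-\tilde\rho_t|\le1/10.\tag{6}$$

Initialize times $-1$ and $0$ on this orbit. In these rescaled units, replacing $\tanh$ by the identity in populations 1 and 2 causes errors $O(H^{-15})$. So do the noise and the imperfection of open and closed gates, once the noise is a small enough inverse power of $H$ and the biases of those gates are a large enough power.

Assume Equation 6 at earlier times. By Equation 5, the candidate pre-activation of population 0 has sign $w_t$ and magnitude at least $\sqrt H/5$.This gives the first bound for large $H$. The errors in populations 1 and 2 are at most

$$(1-\chi)H^{-6}+H^{-12}+O(H^{-15})\le H^{-6},$$

$$(1-\chi)/10+H^{-6}+O(H^{-15})\le1/10.$$

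The claim follows by induction.

**Reading the phase.** Consider two distinct phases $t,t'$ modulo $2H$. The equality $r_t=r_{t'}$ forces $t+t'\equiv2$, and the equality $\rho_t=\rho_{t'}$ forces $t+t'\equiv H+5$. They cannot both hold when $H>3$. Unequal values of either sequence differ by at least one, and $|\rho_t|\le H^2/4$. So the $2H$ values of

$$\varphi_t=\rho_t+H^2r_t$$

are at distance at least one from each other. By Equation 6, the combination $\bar y^2/\alpha^2+H^2\bar y^1/\alpha$ is within $1/4$ of $\varphi_{t-2}$.

Add one population of $M'$ cells for each of the $2H-1$ midpoints between consecutive values of $\varphi$. These cells always write, with open output gates. Their candidate pre-activation is $Z^2$ times the difference between the above combination and their midpoint. Their outputs are $\pm\theta$, according to the side of the midpoint on which $\varphi_{t-2}$ lies. For small enough noise and large enough gate biases, both polynomial in $Z$, the error is at most $Z^{-3}$. Initialize them to these values at times $-1$ and $0$.

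Every sequence of period $2H$ with values in $[-\Lambda,\Lambda]$ is a constant plus a linear combination of these $2H-1$ step functions, with coefficients at most $\Lambda/\theta$ in absolute value. Use such combinations, shifted by two steps, to supply $\beta_t$ to the original $4K$ gates. The error is the noise plus $O(H\Lambda Z^{-3})$, which is at most $\gamma$.

These connections cost $O(KH\Lambda^2/M')$, which is at most $\eta^2/12$ for some $M'$ polynomial in $Z$. The connections from the oscillator to the new populations cost $Z^{O(1)}M'/M$, which is at most $\eta^2/12$ for some $M$ polynomial in $Z$. The total cost is at most $\eta^2/4$. The number of cells, the biases, and the inverse noise tolerance are all polynomial in $Z$. □
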